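# Copula-Monge quantiles of arbitrary distributions: root-n concentration and conditions for Gaussian fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Faugeras and Rüschendorf define multivariate quantiles and ranks by composing the distributional transform with optimal transport from the spherical uniform law. They prove consistency of the empirical copula representer $\mathbf U_n$ and its rank $\mathbf S_n$ for absolutely continuous or discrete data. We remove this restriction and bound the fluctuations. For i.i.d. data with an arbitrary law on $\mathbb R^d$, $d\ge2$, the integral of a $C^2$ function against the law of $(\mathbf S_n,\mathbf U_n)$ is within $O(n^{-1/2})$ of its mean, with exponential tails and constants independent of the law.

We also prove a central limit theorem, centred at the mean, for smooth test functions vanishing near the centre and the boundary of the reference ball. It needs two conditions. First, the test function is affine in the copula variable, or the copula quantile map is continuous off the centre. Second, $d=2$, or the potential satisfies a growth condition at the centre. The second condition is not needed for references with a smooth positive density on the closed ball. Sections 2 and 3 contain the deterministic estimates, and section 4 the main theorem.

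## 1 Copula-Monge quantiles: a discussion of the consistency problem

**Notation**

- Throughout, $d\ge2$. $B_r$ is the open centred ball of radius $r$, and points of $B=B_1$ are written $s=r\theta$, $|\theta|=1$. $D\supset[0,1]^d$ is an open centred ball with radius in $[2\sqrt d,3\sqrt d]$.
- The reference law $P^{\mathbf S}$ has a density $\rho$ on $B$, of one of two kinds:
  - (S): the spherical uniform density $c_d|s|^{1-d}$, as in [10];
  - (P): any density which is smooth and positive on $\bar B$.
- For a law $\mu$ on $\bar D$, $Q_\mu=\nabla\phi_\mu$ is the optimal map from $P^{\mathbf S}$ to $\mu$, with $\phi_\mu$ convex on $\bar B$ and $\phi_\mu(0)=0$.
- For a test function $h(s,y)$ on $\bar B\times\bar D$, set $\Theta(\mu)=\int_B h(s,Q_\mu(s))\rho(s)\,ds$.
- Constants $K$ depend only on $d$, $\rho$ and $\|h\|_{C^2}$. Subscripts indicate further dependence.

### 1.1 The construction

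Let $\mathbf G$ be the vector of marginal c.d.f. of a law $P^{\mathbf X}$. Set $\mathbf G(\mathbf x,\mathbf v)=(1-\mathbf v)\mathbf G(\mathbf x-)+\mathbf v\mathbf G(\mathbf x)$, componentwise, and let $\mathbf V$ be an independent uniform vector on the cube. The distributional transform is the Markov kernel $\mathcal D(\mathbf x,\cdot)=\mathrm{law}\,\mathbf G(\mathbf x,\mathbf V)$. The copula measure $C=P^{\mathbf X}\mathcal D$ has uniform margins, and $\mathbf G^{-1}(\mathbf G(\mathbf X,\mathbf V))=\mathbf X$ a.s. The quantile morphism of [10] is induced by $\mathbf G^{-1}\circ Q_C$.

The same construction, applied to the empirical measure $P_n$, gives $\mathbf G_n$, an absolutely continuous copula measure $C_n$, and representers
$$\mathbf S_n\sim P^{\mathbf S},\qquad \mathbf U_n=Q_{C_n}(\mathbf S_n),\qquad \mathbf X_n^*=\mathbf G_n^{-1}(\mathbf U_n).$$
Thus $\Theta(C_n)$ is the expectation of $h(\mathbf S_n,\mathbf U_n)$ given the sample.

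### 1.2 A summary of earlier results

- *Consistency.* Theorem 5.1 of [10] makes these representers converge almost surely, for an ergodic sample from an absolutely continuous or discrete law. It gives no rate. For transport quantiles without the copula step, see [5, 11, 23].
- *Stability.* Following Delalande and Mérigot [9], Letrouit and Mérigot [16] bound $\|Q_\mu-Q_\nu\|_{L^2}$ by $KW_1(\mu,\nu)^{1/(6d)}$ under (S). Sharp exponents are known for log-concave references [15, 21, 25], which exclude (S). Applied to empirical measures, these bounds give rates that deteriorate with $d$.
- *Limit laws.* Del Barrio and Loubes [8] prove a mean-centred central limit theorem for the transport cost in every dimension. For maps and potentials, there are limit theorems for finitely supported targets [22] and for smooth densities [18]. The closest works are [12, 14], on empirical potentials and their functionals. To our knowledge, the results on maps and potentials require a finite target or a regular population transport, and do not cover the copula step.

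Theorem 4.1 below gives consistency for every law and, for i.i.d. samples, concentration of $\Theta(C_n)$ around its mean at rate $n^{-1/2}$. Under the conditions of section 3.1 it also gives asymptotic normality. Those conditions allow singular, discrete and mixed laws.

The main difficulty is that changing one observation shifts the marginal ranks of order $n$ others. We therefore change about $\sqrt n$ observations at once. Their effect splits into a small change of mass, a regular deformation of the margins, and a displacement of size $1/n$. Section 2 treats these three perturbations.

## 2 Perturbations of the target: the analytical view

### 2.1 Regular pairs and the influence function

Under (P), set $\varepsilon=1$ and $\varrho=\rho$. Under (S), fix a smooth positive $\varrho_1$ on $\mathbb R^d$, equal to $c_d|s|^{1-d}$ for $|s|\ge1$ and of integral one on $B$. Set $\varrho(s)=\varepsilon^{1-d}\varrho_1(s/\varepsilon)$, with $\varepsilon=2^{-k}\le1$. In both cases, with $\langle s\rangle=\max(|s|,\varepsilon)$,
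$$K^{-1}\langle s\rangle^{1-d}\le\varrho\le K\langle s\rangle^{1-d},\qquad|\nabla\log\varrho|\le K/\langle s\rangle .$$

Call $(\varrho,\mu)$ a *regular pair* if $\mu$ has a smooth positive density on $\bar D$. Its optimal map $T=\nabla\phi$ is a smooth diffeomorphism $\bar B\to\bar D$, with $H=D^2\phi>0$ (section 5.2). Normalize $\phi(0)=0$, and let $\psi$ be the Legendre transform of $\phi$ on $\bar B$. We prove estimates for regular pairs, computing $\Theta$ with $\varrho$, and pass to the limit by the continuity recalled in section 5.2.

A function $w$ of $y$ is identified with $w\circ T$. Its gradient in $s$ is $\nabla w$, its gradient in $y$ is $\xi_w=H^{-1}\nabla w$, and its Lebesgue mean on $B$ is $\bar w$. Set
$$\langle\xi,\xi'\rangle_H=\int_B\xi\cdot H\xi'\,\varrho,\qquad\mathcal E(w)=\|\xi_w\|_H^2 .$$
A field $\zeta$ is *solenoidal* if $\int\zeta\cdot\nabla w\,\varrho=0$ for all smooth $w$ on $\bar B$. Since $|T|\le K$, the divergence theorem, summation over dyadic annuli, and integration along rays give respectively
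$$\int_{B_r}\operatorname{tr}H\le Kr^{d-1},\qquad\int|s|^2\operatorname{tr}H\,\varrho\le K,\qquad\int\theta\cdot H\theta\,\varrho\le K.\tag{1}$$

In this section we may take $h$ smooth, by approximation. We may also take $h(0,\cdot)=0$, since Proposition 2.3 is immediate for functions of $y$ alone. Then $J(s)=\nabla_yh(s,T(s))$ satisfies $|J|\le K|s|$, so $\|J\|_H\le K$.

The *influence function* $v$ solves the smooth Neumann problem
$$\xi_v-J\ \text{ solenoidal},\qquad\bar v=0 .$$
The field $\xi_v$ is an orthogonal projection of $J$, so $\mathcal E(v)\le K$. Along a smooth path $\mu_\lambda$ of regular targets, differentiating $\int w\,d\mu_\lambda=\int w(T_\lambda)\varrho$ gives $\int w\,d\dot\mu=\int\xi_w\cdot\nabla\dot\phi\,\varrho$. Hence
$$\dot\Theta=\int J\cdot\nabla\dot\phi\,\varrho=\int v\,d\dot\mu .\tag{2}$$
This linearization goes back to Loeper [17]; see also [13, 15].

### 2.2 Bounds on the influence function

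Lemmas 2.1 and 2.2(a) hold for any smooth $\phi$ on $\bar B$ with $H>0$ and $|T|\le K$, whatever the image of $T$.

**Lemma 2.1.** *For smooth $w$, with Lebesgue variances and a sum over dyadic $r\in[\varepsilon,1]$,*
$$\sum_r\operatorname{Var}_{B_r}(w)\le K\mathcal E(w),\qquad\int_B\big(|w-\bar w|-K\mathcal E(w)^{1/2}\big)_+^2\langle s\rangle^{-d}ds\le K\mathcal E(w).$$

*Proof.* On $B_r$, the probability density proportional to $e^{-\phi/r}$ is comparable to the uniform one. The Brascamp-Lieb inequality therefore gives $\operatorname{Var}_{B_r}(w)\le Kr^{1-d}\int_{B_r}\xi_w\cdot H\xi_w$. Summing proves the first bound.

The mean $w_r$ on $B_r$ has derivative $(r|B_r|)^{-1}\int_{B_r}s\cdot\nabla w$. So, for $r\ge\varepsilon$, Cauchy-Schwarz and (1) give
$$|w_r-\bar w|\le K\int|\theta\cdot\nabla w|\varrho\le K\mathcal E(w)^{1/2}.$$
The second bound follows from the first, since $\langle s\rangle^{-d}\le K\sum_rr^{-d}1_{B_r}(s)$. □

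**Lemma 2.2.** *(a) One has $|v|\le K$.*

*(b) Let $g$ be smooth on $\bar D$ and $\eta>0$. For every regular pair with $\mathcal E(v-g)\le\eta^2$ and $|\bar g|\le\eta$, there is a $K_{g,\eta}$-Lipschitz function $A\ge|v-g|$ on $\bar D$ with $\int_BA(T(s))\,ds\le K\eta$.*

*Proof.* We use the Alexandrov-Bakelman-Pucci contact set method, in its Neumann form (see Cabré [3]).

Let $p=K_1|y|^2/2-K_2\psi$ and $\xi=\xi_{v+p}=\xi_v+K_1T-K_2s$. We have $\operatorname{div}J\ge-K(1+\operatorname{tr}H)$. Choosing first $K_1$ and then $K_2$ large, the equation for $v$ gives
$$\operatorname{div}\xi\ge-K(1+|\xi|)/\langle s\rangle\ \text{ in }B,\qquad\xi\cdot s\le0\ \text{ on }\partial B .$$
For $0<a\le1$ and $z\in B$, set
$$\phi_a(z)=\max_{y\in T(\bar B)}\{z\cdot y-\psi(y)+a(v+p)(y)\}.$$
For almost every $z$, the maximizer is $y_a(z)=\nabla\phi_a(z)$.

In the variable $s$, the maximized function has gradient $H(z-s+a\xi)$. At a boundary maximum we would have $z-s+a\xi=cH^{-1}s$ with $c\ge0$. Taking the scalar product with $s$ shows that this is impossible.

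At a maximum, therefore, $z=s-a\xi(s)$ and $a|\xi|\le2$. The second-order condition shows that $I-aD\xi$ has nonnegative eigenvalues there. Its trace is at most $K/\langle s\rangle$, so its determinant is at most $K\langle s\rangle^{-d}$. By the area formula,
$$\int_BF(y_a(z))\,dz\le K\int_BF(T(s))\langle s\rangle^{-d}ds\qquad\text{for all }F\ge0 .$$
With Lemma 2.1, this yields for every smooth $w$
$$\int_B|w(y_a(z))-\bar w|^2dz\le K\mathcal E(w).\tag{3}$$

(a) Since $|z\cdot y-\psi+p|\le K$, we have $v(y_1(z))\ge\max v-K$. Then (3) gives $\max v\le K$. Replacing $h$ by $-h$ bounds $\min v$.

(b) Define
$$v^+(y)=a^{-1}\inf_{z\in B}\{\phi_a(z)-z\cdot y+\psi(y)\}-p(y).$$
This function is $K/a$-Lipschitz, and $v^+\ge v$. Since $\phi_a(z)-\phi(z)\le a(v+p)(y_a(z))$,
$$(v^+-g)(T(z))\le(v-g)(y_a(z))+K_g|y_a(z)-T(z)| .$$
The functions $\phi_a,\phi$ are convex, $K$-Lipschitz and within $Ka$ of each other. By compactness, $\|y_a-T\|_{L^1(B)}\to0$ as $a\to0$, uniformly over regular pairs. For $a$ small, depending on $g$ and $\eta$, (3) gives $\int_B(v^+-g)_+\circ T\le K\eta$.

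Construct $v^-\le v$ in the same way, and take $A=(v^+-g)_++(g-v^-)_+$. □

### 2.3 Three stability inequalities

Let $\mathcal B$ be the set of maps $b(y)=(b_1(y_1),\dots,b_d(y_d))$ with $b_j\in H_0^1(0,1)$ and $b_j'\ge-1$. Write $\|b'\|^2=\sum_j\int_0^1b_j'^2$.

**Proposition 2.3.** *Let $\mu_0,\mu_1$ be laws on $[0,1]^d$. Then*

1. $|\Theta(\mu_1)-\Theta(\mu_0)|\le K\|\mu_1-\mu_0\|_{TV}$;
2. $|\Theta(\mu_1)-\Theta(\mu_0)|\le K\|Y_1-Y_0\|_{L^1}^{1/2}$ *whenever $Y_0\sim\mu_0$ and $Y_1\sim\mu_1$;*
3. $|\Theta((\mathrm{id}+b)_\#\mu_0)-\Theta(\mu_0)|\le K\|b'\|$ *for $b\in\mathcal B$.*

*Proof.* 1. Convolve both laws with the same small smooth kernel, and mix in a small multiple of the uniform law on $D$. Apply (2) and Lemma 2.2(a) along the segment joining them.

2\. Regularize in the same way: add the same noise to $Y_0,Y_1$ and, with small probability, replace both by one uniform point of $D$. Set
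$$\Delta=Y_1-Y_0,\quad Y_\lambda=Y_0+\lambda\Delta,\quad\bar\Delta(s)=E[\Delta\mid Y_\lambda=T_\lambda(s)],\quad\beta=\nabla\dot\phi-\bar\Delta .$$
The two expressions for $\frac d{d\lambda}Ew(Y_\lambda)$ show that $\int\xi_w\cdot\beta\,\varrho=0$ for all $w$.

The function $\Xi(\lambda)=E[T_\lambda^{-1}(Y_\lambda)\cdot\Delta]$ is bounded by $\|\Delta\|_{L^1}$. By Jensen's inequality, and orthogonality with $w=\dot\phi$,
$$\Xi'\ge\int\bar\Delta\cdot H^{-1}(\bar\Delta-\nabla\dot\phi)\,\varrho=\int\beta\cdot H^{-1}\beta\,\varrho .$$
The integral of the right side over $\lambda$ is thus at most $2\|\Delta\|_{L^1}$. For any smooth $g$ and solenoidal $\zeta$, (2) becomes
$$\dot\Theta=\int(J-\zeta)\cdot\bar\Delta\,\varrho+\int(J-\zeta-\xi_g)\cdot\beta\,\varrho .\tag{4}$$
Take $g=0$ and $\zeta=0$, and apply Cauchy-Schwarz.

3\. Fix a smooth $\vartheta$, compactly supported in $D$ and equal to one near the cube. For $b\in H_0^1(0,1)^d$, with each $b_j$ extended by zero, set
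$$\hat b=\vartheta b,\qquad Z_b=D\hat b(T)^\top s,\qquad\Lambda(b)=\int\xi_v\cdot\hat b(T)\,\varrho .$$
The coordinate $T_j$ increases along lines parallel to the $j$-th axis. Hence
$$\int s_j^2\,b_j'(T_j)^2H_{jj}\,\varrho\le\|b'\|^2\int\sup_{s_j}(s_j^2\varrho)\,ds_{-j}\le K\|b'\|^2 ,$$
where $s_{-j}$ denotes the other coordinates. Together with (1), this gives $\|Z_b\|_H\le K\|b'\|$. Since $\nabla[s\cdot\hat b(T)]=\hat b(T)+HZ_b$, every solenoidal $\zeta$ satisfies
$$\int\zeta\cdot\hat b(T)\,\varrho=-\langle\zeta,Z_b\rangle_H .\tag{5}$$
Taking $\zeta=\xi_v-J$, we get $|\Lambda(b)|\le K\|b'\|$.

By density, assume now that $b_j\in C_c^\infty(0,1)$ and $b_j'>-1$. Let $b_\lambda=b\circ(\mathrm{id}+\lambda b)^{-1}$, so that $\|b_\lambda'\|\le(1-\lambda)^{-1/2}\|b'\|$. The flow of $\vartheta b_\lambda$ preserves regular targets and equals $\mathrm{id}+\lambda b$ on the cube. Along this flow, (2) reads $\dot\Theta=\Lambda(b_\lambda)$. Integrate over $\lambda$. □

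## 3 First-order expansions at a copula

### 3.1 Conditions

Fix the copula measure $C$. Let $B^\circ=B\setminus\{0\}$ under (S), and $B^\circ=B$ under (P). In this section we assume:

- (H0): $h$ is smooth, and vanishes for $s$ outside a compact subset of $B^\circ$.
- (H1): $h$ is affine in $y$, or $\phi_C$ is $C^1$ on $B^\circ$.
- (H2): (P) holds, or $d=2$, or there are $m_0\in\mathbb R^d$ and $\alpha\in(0,1)$ such that $\tilde\phi_C(s)=\phi_C(s)-m_0\cdot s$ satisfies
$$0<\tilde\phi_C(\alpha s)\le\tfrac\alpha4\,\tilde\phi_C(s)\qquad\text{for all small }s\ne0 .\tag{6}$$

Condition (6) holds if $\tilde\phi_C(s)$ is comparable near $0$ to $|s|^\gamma$ for some $\gamma>1$.

A statement holds *near the limit* if it holds for all regular pairs with $W_1(\mu,C)$ small enough and, under (S), $\varepsilon$ small enough. Convergence of quantities attached to regular pairs is understood in the same way.

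### 3.2 The expansions

The proof of the key lemma is deferred to the appendix.

**Lemma 3.1.** *For every $\eta>0$, there is a fixed smooth $g$ on $\bar D$ such that, near the limit,*
$$J=\xi_g+\zeta+e,\qquad\zeta\text{ solenoidal},\quad\|\zeta\|_{L^2(\varrho)}\le K_\eta,\quad\|e\|_H\le\eta .$$
*Under (S), $\xi_g$ also vanishes on a fixed ball around $0$.*

Here and below, $K_\eta$ may also depend on $C$ and $h$. By projection, $\mathcal E(v-g)\le\eta^2$.

Let $\Pi_C(z)$ be the minimizer of $\phi_C(s)+|s-z|^2/2$ on $\bar B$. Choose the radius of $D$ so that $\{z:z-\Pi_C(z)\in\partial D\}$ is Lebesgue null. This excludes only countably many radii.

**Lemma 3.2.** *For continuous $F$ on $\bar B\times\bar D$, the integrals $\int_BF(s,T)H_{ij}\,ds$ converge.*

*Proof.* We use Minty's parametrization, as in Alberti and Ambrosio [1]. Define $\Pi$ from $\phi$ as above. With $z=s+T(s)$, the integral equals
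$$\int1_D(z-\Pi(z))\,F(\Pi(z),z-\Pi(z))\,\big(\operatorname{adj}D\Pi-(\det D\Pi)I\big)_{ij}\,dz .$$
The maps $\Pi$ are 1-Lipschitz and converge locally uniformly to $\Pi_C$, so their minors converge weakly-*. The product of the other factors has bounded support and converges boundedly almost everywhere. □

**Proposition 3.3.** *There is $m\in L^2(0,1)^d$ with the following property. For every $\eta>0$, there are a Lipschitz function $g$ and a constant $K_\eta$ such that, for all laws $\mu_0,\mu_1$ on the cube within $W_1$-distance $1/K_\eta$ of $C$:*

1. *if $\mathcal A$ is the set of $K_\eta$-Lipschitz functions $A\ge0$ on $\bar D$ with $\|A\|_{L^2(C)}\le\eta$, then*
$$\Big|\Theta(\mu_1)-\Theta(\mu_0)-\int g\,d(\mu_1-\mu_0)\Big|\le\sup_{A\in\mathcal A}\int A\,d|\mu_1-\mu_0| ;$$
2. *if $Y_0\sim\mu_0$, $Y_1\sim\mu_1$ and $\delta=\|Y_1-Y_0\|_{L^2}\le1/K_\eta$, then*
$$|\Theta(\mu_1)-\Theta(\mu_0)|\le K_\eta\delta+\eta\sqrt\delta ;$$
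3. *if $b\in\mathcal B$ and $\|b'\|\le1/K_\eta$, then*
$$\Big|\Theta((\mathrm{id}+b)_\#\mu_0)-\Theta(\mu_0)-\int_0^1m\cdot b'\Big|\le\eta\|b'\| .$$

*Proof.* We use the paths of Proposition 2.3, which stay near the limit. It suffices to obtain, in place of $\eta$, a quantity tending to zero with $\eta$.

1\. Take $g$ from Lemma 3.1, and add a constant so that $\bar g\to0$. Lemma 2.2(b) gives a majorant $A$. Since $|v|\le K$, we may truncate $g$ at $\pm K$ and $A$ at $2K$. Splitting $B$ at radius $r=\eta^{1/d}$ gives
$$\int A^2d\mu\le K(r+r^{1-d}\eta)\le K\eta^{1/d}.$$
The Lipschitz constant of $A$ is fixed, so the same bound holds for $\int A^2dC$ near the limit. Integrate (2).

2\. Use (4) with the decomposition of Lemma 3.1.

3\. Apply (5) to $\xi_v-J$, and then to $\xi_v-J+\zeta=\xi_v-\xi_g-e$. This gives
$$\Lambda(b)=\int J\cdot\hat b(T)\,\varrho-\langle\xi_g-J,Z_b\rangle_H+O(\eta\|b'\|),$$
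$$|\Lambda(b)|\le K_\eta\|b\|_\infty+K\eta\|b'\| .\tag{7}$$
Under (S), $\xi_g$ and $J$ vanish near $0$. Hence Lemma 3.2 applies to the first formula when $b$ is smooth and compactly supported. As $\eta$ is arbitrary, $\Lambda(b)$ converges for each such $b$.

The unit ball of $H_0^1$ is precompact in the uniform norm. By (7), $\Lambda$ therefore converges in the dual norm of $H_0^1$. Its limit has the form $b\mapsto\int m\cdot b'$ and also satisfies (7).

Finally, $\|b_\lambda-b\|_\infty\le K\|b'\|^{3/2}$. So (7) lets us replace $b_\lambda$ by $b$ when integrating $\dot\Theta=\Lambda(b_\lambda)$. □

## 4 Asymptotic results

### 4.1 Framework

- The law $P^{\mathbf X}$ on $\mathbb R^d$ is arbitrary, and the reference satisfies (S) or (P).
- As in [10], the sample $\mathbf X_1,\mathbf X_2,\dots$ is *ergodic* if $P_n(f)\to P^{\mathbf X}(f)$ a.s. for each integrable $f$.
- On the probability space $(B,P^{\mathbf S})$, let $\mathbf S_n=\mathbf S$ be the identity. Define $\mathbf U_n,\mathbf X_n^*$ as in section 1.1, and set $\mathbf U=Q_C(\mathbf S)$, $\mathbf X^*=\mathbf G^{-1}(\mathbf U)$. These four vectors have laws $C_n,P_n,C,P^{\mathbf X}$. For singular $C$, $\mathbf S$ need not be a function of $\mathbf U$.

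### 4.2 Main theorem

**Theorem 4.1.** *Let $P^{\mathbf X}$ be any law on $\mathbb R^d$, $d\ge2$, and assume (S) or (P).*

*(a) For an ergodic sample, with probability one,*
$$(\mathbf X_n^*,\mathbf U_n,\mathbf S_n)\to(\mathbf X^*,\mathbf U,\mathbf S)\qquad P^{\mathbf S}\text{-a.s.}$$

*(b) For an i.i.d. sample and $h\in C^2$, set $W_n=\sqrt n\,\big(\Theta(C_n)-E\Theta(C_n)\big)$. Then*
$$E\exp|W_n|\le K\qquad\text{for all }n,$$
*where $K$ depends only on $d$, $\rho$ and $\|h\|_{C^2}$.*

*(c) If moreover (H0), (H1) and (H2) hold, there is a centred $k\in L^2(P^{\mathbf X})$ such that*
$$W_n-\frac1{\sqrt n}\sum_{i=1}^nk(\mathbf X_i)\to0\quad\text{in }L^2 .$$
*In particular, $W_n\stackrel d\to N(0,\sigma^2)$, where $\sigma^2=P^{\mathbf X}(k^2)=\lim\operatorname{Var}W_n$ may be zero.*

*Proof.*

**Step one: consistency.** Apply ergodicity to countably many indicator functions, and to $\mathcal Df$ for $f$ in a countable dense subset of the continuous functions on the cube. With probability one, $\|\mathbf G_n-\mathbf G\|_\infty\to0$ and $\nu_n:=P_n\mathcal D\to C$ weakly.

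For a uniform index $I\le n$, the vectors $\mathbf G_n(\mathbf X_I,\mathbf V)\sim C_n$ and $\mathbf G(\mathbf X_I,\mathbf V)\sim\nu_n$ differ by at most $\|\mathbf G_n-\mathbf G\|_\infty$ in each coordinate. Hence $C_n\to C$, and $\mathbf U_n\to\mathbf U$ a.s. by section 5.2.

Each $U_j$ is uniform, so it is a.s. a continuity point of $G_j^{-1}$. By monotonicity, $G_{n,j}^{-1}(U_{n,j})\to G_j^{-1}(U_j)$. This proves (a).

**Step two: comparison of two samples.** From now on the sample $\mathbf X$ is i.i.d. Let $\Gamma$ be the vector of marginal c.d.f. of $\nu_n$. Almost surely,
$$|G_{n,j}(X_{Ij},V_j)-\Gamma_j(G_j(X_{Ij},V_j))|\le1/n .\tag{8}$$
Indeed, the two terms are equal if $X_{Ij}$ is an atom of $G_j$. Otherwise, no other observation has the same value of $G_j$, and both terms lie in $[G_{n,j}(X_{Ij}-),G_{n,j}(X_{Ij})]$, which has length $1/n$.

Let $M=\lceil\sqrt n\rceil$, and consider the slabs $S_{jl}=\{u:(l-1)/M<u_j\le l/M\}$. Let $\Omega_n$ be the event that $1/(2M)\le\nu_n(S_{jl})\le2/M$ for all $j,l$. By Bernstein's inequality, $P(\Omega_n^c)\le Ke^{-\sqrt n/K}$.

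Let $\mathbf X'$ be a second sample, whose law is absolutely continuous with respect to that of $\mathbf X$, with associated $\nu_n',\Gamma',C_n'$. Define
$$\Sigma(f)=\sum_{i:\mathbf X_i\ne\mathbf X_i'}\big(f(\mathbf X_i)+f(\mathbf X_i')\big),\qquad N_{jl}=\Sigma(\mathcal D1_{S_{jl}}),\qquad N^2=\frac1M\sum_{j,l}N_{jl}^2 .$$
On $\Omega_n$, let $b\in\mathcal B$ be the piecewise linear map for which $\mathrm{id}+b_j$ sends each $\Gamma_j(l/M)$ to $\Gamma_j'(l/M)$. Consider the chain
$$C_n\to\Gamma_\#\nu_n\to(\mathrm{id}+b)_\#\Gamma_\#\nu_n\to\Gamma'_\#\nu_n\to\Gamma'_\#\nu_n'\to C_n' .\tag{9}$$
The oscillation of $\Gamma_j'-\Gamma_j$ on $[(l-1)/M,l/M]$ is at most $N_{jl}/n$. Using also (8), we obtain:

- links 1, 3 and 5 are displacements of $L^2$ norm at most $K(1+N)/n$;
- link 2 has $\|b'\|^2\le2M\sum_{j,l}N_{jl}^2/n^2\le KN^2/n$;
- link 4 has total variation at most $\sum_lN_{1l}/n\le KN/\sqrt n$.

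Proposition 2.3 now gives
$$\sqrt n\,|\Theta(C_n')-\Theta(C_n)|\le K(1+N)\qquad\text{on }\Omega_n .\tag{10}$$

**Step three: a coupling with evenly spread changes.** We use Marton's sequential coupling [19]. Let $\mathbb Q$ be a law for $\mathbf X'$ under which $\mathbf X_i'$, given the past, has a density $q_i\le K$ with respect to $P^{\mathbf X}$. Let $\mathcal H$ be the relative entropy of $\mathbb Q$ with respect to $(P^{\mathbf X})^{\otimes n}$.

For $i=1,\dots,n$ in turn, couple $\mathbf X_i\sim P^{\mathbf X}$ and $\mathbf X_i'\sim q_iP^{\mathbf X}$ maximally. Then $\mathbf X$ is i.i.d. Set $\bar q=n^{-1/2}\sum_i|q_i-1|$, with norm $\|\bar q\|$ in $L^2(P^{\mathbf X})$. For bounded $q$ we have $(q-1)^2\le K(q\log q-q+1)$. The chain rule for entropy then gives $E\|\bar q\|^2\le K\mathcal H$.

The $i$-th term of $\Sigma(f)$ has conditional mean $P^{\mathbf X}(f|q_i-1|)$ and conditional second moment at most $2P^{\mathbf X}(f^2|q_i-1|)$. Hence
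$$E\big(\Sigma(f)-\sqrt n\,P^{\mathbf X}(f\bar q)\big)^2\le2\sqrt n\,E\,P^{\mathbf X}(f^2\bar q).\tag{11}$$
For fixed $j$, the functions $f_l=\mathcal D1_{S_{jl}}$ sum to one and have mean $1/M$. By Cauchy-Schwarz, $\sum_lP^{\mathbf X}(f_l\bar q)^2\le\|\bar q\|^2/M$. Therefore (11) yields
$$EN^2\le K(1+\mathcal H).\tag{12}$$

**Step four: concentration.** Changing one observation moves $C_n$ by at most $K/n$ in $W_1$. By Proposition 2.3(2), it changes $W_n$ by at most $K$. Step three thus applies to the law $\mathbb Q$ with density proportional to $e^{\pm W_n}$. By (10) and (12),
$$\log Ee^{\pm W_n}=E_{\mathbb Q}[\pm W_n]-\mathcal H\le K\sqrt{1+\mathcal H}-\mathcal H\le K .$$
This proves (b).

**Step five: linearization.** Fix $\eta>0$, and take $m,g,\mathcal A$ from Proposition 3.3. Choose a Lipschitz $m^\eta$ within $\eta$ of $m$ in $L^2$. Set
$$k_\eta(\mathbf x)=\int\Big(g(u)+\sum_jm_j^\eta(u_j)\Big)\mathcal D(\mathbf x,du),\qquad R_n=W_n-\sqrt n\,(P_n-P^{\mathbf X})(k_\eta).$$
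Let $\mathbb Q$ have density $1+\frac14(\operatorname{sgn}R_n-E\operatorname{sgn}R_n)\in[\frac12,\frac32]$. Then $q_i\le3$, $\mathcal H\le1$, and
$$E|R_n|=4E[R_n(\mathbf X')-R_n(\mathbf X)] .$$
In probability, all the measures in (9) converge to $C$, and $\Gamma,\Gamma'$ converge uniformly to the identity. We multiply the increments of $\Theta$ along (9) by $\sqrt n$ and apply Proposition 3.3.

- Links 1, 3 and 5 contribute at most $K\eta(1+N)+o_P(1)$.
- Link 2 contributes $\sqrt n\int m^\eta\cdot b'$, up to $K\eta N$. The integral is a sum of the terms $(\nu_n'-\nu_n)(S_{jl})$, each multiplied by the average of $m_j^\eta$ between $\Gamma_j((l-1)/M)$ and $\Gamma_j(l/M)$. This contribution is therefore $\sqrt n\int\sum_jm_j^\eta(u_j)\,d(\nu_n'-\nu_n)+o_P(1)$.
- Link 4 contributes $\sqrt n\int g\,d(\nu_n'-\nu_n)$, up to $\sup_{A\in\mathcal A}n^{-1/2}\Sigma(\mathcal DA)+o_P(1)$. The class $\mathcal A$ is compact in the uniform norm. Applying (11) on finite nets bounds this error by $\eta\|\bar q\|+o_P(1)$.

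Altogether,
$$|R_n(\mathbf X')-R_n(\mathbf X)|\le K\eta(1+N+\|\bar q\|)+o_P(1).$$
The left side is bounded in $L^2$, by (10), (12) and the bound on $P(\Omega_n^c)$. Hence $\limsup E|R_n|\le K\eta$.

The ordinary central limit theorem now shows that $k_\eta-k_{\eta'}$ has standard deviation at most $K(\eta+\eta')$. So the centred functions $k_\eta-P^{\mathbf X}(k_\eta)$ converge in $L^2$ to some $k$, and the expansion in (c) holds in $L^1$. The squares of both of its terms are uniformly integrable, by (b) and by the central limit theorem. It therefore holds in $L^2$. □

### 4.3 Discussion

1. *Depth-weighted statistics.* For $h(s,y)=w(|s|)f(y)$, $\Theta(C_n)$ is the integral of $f$ over a smoothed empirical depth area, at the copula level. Part (b) applies whenever $h$ is $C^2$. If $d=2$, $w\in C_c^\infty(0,1)$ and $f$ is affine, part (c) applies to every law, with the reference of [10].

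2. *The rate in (b) is optimal.* Take $h=y_1y_2$ and independent continuous margins. Then $\Theta(C_n)$ is an affine function of Spearman's coefficient, with variance asymptotic to $1/(144n)$.

3. *The conditions.* Under (S), (H1) holds for copula densities bounded above and below, by [7]. The independence copula satisfies (6) in every dimension. To see this, take $m_0$ to be the centre of the cube and $\varphi(r)=\tilde\phi_C(re_1)$. Symmetry and convexity give $\varphi(|s|/\sqrt d)\le\tilde\phi_C(s)\le\varphi(\sqrt d|s|)$ for small $s$. The set $\partial\tilde\phi_C(B_r)$ has volume $r$, and lies between the balls of radii $\varphi(r/\sqrt d)/r$ and $\varphi(2\sqrt d\,r)/r$. So $\tilde\phi_C(s)$ is comparable to $|s|^{1+1/d}$.

4. *What is not proved.* Parts (b) and (c) are centred at $E\Theta(C_n)$. This mean tends to $\Theta(C)$, but we do not claim a bias of order $n^{-1/2}$. We do not know whether (c) holds without (H1), or under (S) with $d\ge3$ without (6). Part (a) is a short consequence of known stability results; the new content is in (b) and (c).

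## 5 Appendix

### 5.1 Proof of Lemma 3.1

Norms $\|\cdot\|_p$ are Lebesgue norms on $B$. We write $\mathcal E_\omega$ for the energy with a weight $\omega$ in place of $\varrho$.

**Step one: a variational reformulation.** By (H0), (H1) and section 5.2, $J$ converges uniformly to a continuous field, and is supported in a fixed compact subset of $B^\circ$. By (1), it suffices to treat a fixed field $J=J(s)\in C_c^\infty(B^\circ)$. Constants may now depend on $J$ and $C$. Set
$$\ell(w)=\int J\cdot\nabla w\,\varrho,\qquad I(w)=\mathcal E(w)-2\ell(w).$$
Near the limit, $|\ell(w)|\le K\int_{\operatorname{supp}J}|w|$.

For $0<\kappa\le1$, let $\mathcal E^\kappa$ be the energy of the potential $\phi+\kappa|s|^2/2$. Let $u^\kappa$, of mean zero, minimize $\mathcal E^\kappa-2\ell$, with minimum $I_\kappa$. Then $\mathcal E^\kappa(u^\kappa)\le K$, and $|u^\kappa|\le K$ by Lemma 2.2(a).

With $\xi^\kappa=(H+\kappa)^{-1}\nabla u^\kappa$, the field $\zeta=J-\xi^\kappa$ is solenoidal. Expanding the square gives
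$$\|\xi^\kappa-\xi_g\|_H^2+\kappa\int|\xi^\kappa|^2\varrho=I(g)-I_\kappa .$$
So it suffices to find a fixed $g$, with $\xi_g$ vanishing near $0$ under (S), such that
$$I(g)\le I_\kappa+K\eta\tag{13}$$
near the limit, where this phrase now also requires $\kappa$ to be small. One then fixes such a $\kappa$.

**Step two: a cutoff along rays.** Steps two and three concern (S) only. As a function on $B$, $\psi=s\cdot T-\phi$ satisfies
$$0\le\psi\le K|s|,\qquad\xi_\psi=s,\qquad\partial_r\psi=r\,\theta\cdot H\theta .$$
Given $c>0$ and $M\ge1$, let $c'=e^{-2M}c$. Choose a smooth nondecreasing $\chi$, equal to $0$ below $c'$ and to $1$ above $c$, with $t\chi'(t)\le1/M$.

Suppose that $r\,w(r\theta)^2\le A_\theta\psi+A_\theta'$ wherever $c'\le\psi\le c$. In polar coordinates,
$$\|w\,\xi_{\chi(\psi)}\|_H^2\le K\int d\theta\int rw^2\chi'(\psi)^2\,d\psi\le\frac KM\int\Big(A_\theta+\frac{A_\theta'}{c'}\Big)d\theta .\tag{14}$$
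Also, for two points of a ray inside an annulus disjoint from $B_\varepsilon$, Cauchy-Schwarz gives
$$|w(r\theta)-w(r'\theta)|^2\le e_\theta\Big|\int_{r'}^r\theta\cdot H\theta\Big| .\tag{15}$$
Here $e_\theta$ is the integral of $\xi_w\cdot H\xi_w$ along the ray in the annulus. Thus $\int e_\theta\,d\theta$ is at most $K$ times the energy of $w$ in the annulus.

**Step three: flattening at the centre.** Choose $r_0$ so that $J=0$ on $B_{r_0}$. We claim that there is $r_1\in(0,r_0)$ such that, near the limit, some smooth $u$ satisfies
$$|u|\le K,\qquad u=0\text{ on }B_{r_1},\qquad\mathcal E^\kappa(u)-2\ell(u)\le I_\kappa+\eta .\tag{16}$$
In this step, $\phi,T,H,\psi$ refer to the potential $\phi+\kappa|s|^2/2$.

*The case $d=2$.* Among $M$ consecutive dyadic annuli in $B_{r_0}$, one carries energy at most $K/M$. If its radius is $r$, then (1) bounds $\int|\nabla u^\kappa|$ on it by $Kr/\sqrt M$. On some circle in this annulus, $u^\kappa$ therefore takes its values in an interval of length $K/\sqrt M$.

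Outside the circle, let $u$ be $u^\kappa$ minus its truncation to that interval. Inside, let $u=0$. The energy does not increase, and $\ell$ changes by at most $K/\sqrt M$. Take $M$ large, and mollify.

*The case (6).* Shrink $r_0$ so that (6) holds on $\bar B_{r_0}\setminus\{0\}$, and put $\tilde\phi=\phi-m_0\cdot s$. On any fixed annulus $r_2\le|s|\le r_0$, near the limit, we have $0<\tilde\phi(\alpha s)\le\frac\alpha2\tilde\phi(s)$. By convexity,
$$\psi\ge\alpha s\cdot(T-m_0)-\tilde\phi(\alpha s)\ge\tfrac\alpha2\,s\cdot(T-m_0)\ge\tfrac\alpha2\,\tilde\phi(s)>0 .$$
Consequently $\int_{r_2}^r\theta\cdot H\theta\le K\psi(r\theta)/r$ for $r\le r_0$. Also, $\{\psi\le c\}\subset B_{r_0}$ for a fixed small $c$.

Given $M$, choose $r_1$ so that $\psi<c'$ on $B_{r_1}$. Apply Lemma 2.1 to $\lceil1/c'\rceil$ consecutive dyadic radii below $r_1$. This gives a constant $a$, $|a|\le K$, and a radius $r'\in[r_2,r_1]$, with $r_2$ fixed, such that
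$$\int(u^\kappa(r'\theta)-a)^2d\theta\le Kc' .$$
Set $u=\chi(\psi)(u^\kappa-a)$. Then $\ell(u)=\ell(u^\kappa)$. By (14) and (15), $\mathcal E^\kappa(u)^{1/2}\le\mathcal E^\kappa(u^\kappa)^{1/2}+K/\sqrt M$. This proves (16).

Under (P), simply take $u=u^\kappa$. We now return to the original potential.

**Step four: smoothing with the Lebesgue resolvent.** If $\xi=\xi_w$ is tangent to $\partial B$ and $f=\operatorname{div}\xi$, then
$$\|\xi\|_2\le3\|f\|_2 .\tag{17}$$
This is the unweighted case of an inequality of Letrouit and Manole [15]; see also [25, Lemma 9]. Integration by parts gives
$$\int|\xi|^2=\tfrac12\int(1-|s|^2)\big(f^2-\operatorname{tr}[(D\xi)^2]\big)-2\int f\,s\cdot\xi .$$
The matrix $D\xi$ is a symmetric matrix times $H$, so it has real eigenvalues, and (17) follows.

Fix a smooth positive weight $\omega$ on $\bar B$ and $\delta>0$. Let $\hat u$ attain
$$\mathcal N(\tau)=\min_w\big\{\mathcal E_1(w)+\|w-u\|_2^2/\tau\big\}.$$
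The field $\hat\xi=\xi_{\hat u}$ is tangent to $\partial B$, with $\operatorname{div}\hat\xi=(\hat u-u)/\tau$. By Cauchy-Schwarz and (17),
$$\mathcal N=\int\nabla u\cdot\hat\xi\le K\big(\mathcal E_1(\hat u)+\kappa\|\hat\xi\|_2^2\big)^{1/2}\le K(\mathcal N+9\kappa\mathcal N/\tau)^{1/2}.$$
So $\mathcal N(\tau)\le K$ for $\tau\ge\kappa$. Moreover, $-\tau\mathcal N'(\tau)=\|u-\hat u\|_2^2/\tau$. If $\kappa\le\tau_1:=e^{-K/\delta}$, there is therefore $\tau\in[\tau_1,1]$ with $\|u-\hat u\|_2^2\le\delta\tau$. For this $\tau$, (17) gives
$$\int\nabla(u-\hat u)\cdot\hat\xi\,\omega=\frac1\tau\int(u-\hat u)^2\omega-\int(u-\hat u)\,\hat\xi\cdot\nabla\omega\ge-K_\omega\delta .$$
Applying Cauchy-Schwarz to $\int\nabla u\cdot\hat\xi\,\omega$, we deduce
$$\mathcal E_\omega(\hat u)\le\mathcal E_\omega^\kappa(u)+K_\omega(\delta+\kappa/\tau_1).$$

Both $u$ and $\hat u$ are bounded by $K$ in $L^\infty$ (for $\hat u$, by truncation) and in $W^{1,1}$ (by (1)). Hence $(\hat u-u)/\tau$ lies in a fixed compact subset of $L^2$. Approximate it by a member $f$ of a finite net of smooth mean-zero functions.

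Let $u_f$ solve $\operatorname{div}\xi_{u_f}=f$, with $\xi_{u_f}$ tangent to $\partial B$ and with the same mean as $\hat u$. By Lemma 2.1 for the uniform reference, $u_f$ is as close to $\hat u$ as we wish, in energy and in $L^2$.

**Step five: approximation by a difference of convex functions.** Let $\bar\mu$ be the image under $T$ of the uniform law on $B$. For small $t>0$, let $\nabla\psi_t$ be the optimal map from $\bar\mu$ to the density $(1-tf)/|B|$. Set
$$\Phi=\nabla\psi_t\circ T,\qquad\gamma=\Phi-\mathrm{id},\qquad w=(\psi_t-\psi)/t,\qquad\xi_w=\gamma/t .$$
The eigenvalues of $D\Phi$ are positive, and $(1-tf(\Phi))\det D\Phi=1$. As in McCann's convexity argument [20], we compare trace and determinant:
$$\operatorname{div}\gamma\ge\log\det D\Phi\ge tf(\Phi).$$
Also $\gamma\cdot s\le0$ on $\partial B$. Integrating by parts against $F-\min F$ and $\max F-F$, for any smooth $F$, gives
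$$\Big|\int\nabla F\cdot\xi_{w-u_f}\Big|\le K_f\|\gamma\|_1\operatorname{osc}F .\tag{18}$$
The identity $\int(|\Phi|^2-|s|^2)=-t\int|s|^2f$ can be rewritten as $\|\gamma\|_2^2=-2t\int s\cdot\xi_{w-u_f}$. Taking $F=|s|^2$ in (18) thus gives $\|\gamma\|_2\le K_ft$. Taking $F=w-u_f$ then gives
$$\mathcal E_1(w-u_f)\le K_f\big(\operatorname{osc}(\psi_t-\psi)+t\operatorname{osc}u_f\big).$$
The right side tends to zero with $t$, uniformly over regular pairs. For the first term, use section 5.2 and compactness. For the second, use Lemma 2.2(a) with the uniform reference, writing $f$ as the divergence of a fixed smooth field tangent to $\partial B$.

Choose the additive constant in $\psi_t$ so that $\bar w=\bar u_f$. Steps four and five give the following. For any $\omega$ and $\delta>0$, there is a fixed $t$ such that, near the limit,
$$\|w-u\|_2\le\delta,\qquad\mathcal E_\omega(w)\le\mathcal E_\omega^\kappa(u)+\delta,\tag{19}$$
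where $w=(\psi_t-\psi)/t$ and $\psi_t$ is smooth, convex, 1-Lipschitz and uniformly bounded on $\bar D$.

**Step six: return to the singular weight.** Under (P), take $\omega=\rho$ and $\chi\equiv1$. Under (S), choose in this order:

- $M\ge1/(r_1\eta^2)$ and $c=r_1\eta^2$, which determine $c'$ and $\chi$;
- $r_3<r_1/4$ such that $\psi\le c'/2$ on $B_{r_3}$;
- a smooth positive $\omega$, with $\omega=\rho$ outside $B_{r_1}$, $\omega\ge\rho$ outside $B_{r_3}$, and $\omega\ge\rho/c'$ on $B_{r_1/2}\setminus B_{r_3}$;
- $\delta\le\eta$ so small that (19) gives $\int w(r'\theta)^2d\theta\le c'$ for some $r'\in[r_1/4,r_1/2]$.

Since $u=0$ on $B_{r_1}$, we have $\mathcal E_\omega(w)\le\mathcal E^\kappa(u)+\eta\le K$.

Apply (15) starting from radius $r'$. For $r\ge r'$, use $\int_{r'}^r\theta\cdot H\theta\le\psi/r'$. For $r_3\le r\le r'$, use that the energy of $w$ in this annulus is at most $Kc'$. Outside $B_{r_3}$ we obtain
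$$w^2\le A_\theta\psi+A_\theta',\qquad\int A_\theta\,d\theta\le K/r_1,\qquad\int A_\theta'\,d\theta\le Kc' .$$
By (14), $\mathcal E(\chi(\psi)w)^{1/2}\le\mathcal E_\omega(w)^{1/2}+K\eta$. The same pointwise bound gives $|\ell((1-\chi(\psi))w)|\le K\eta$. In both cases, therefore,
$$I(\chi(\psi)w)\le I_\kappa+K\eta .$$

**Step seven: a fixed smooth function.** If $\Psi$ is smooth, convex and 1-Lipschitz on $\bar D$, then $|\xi_\Psi|\le1$ and $\operatorname{div}\xi_\Psi\ge0$. Hence $\|\operatorname{div}\xi_\Psi\|_1\le K$. For two such functions, integration by parts gives
$$\mathcal E_1(\Psi-\Psi')\le K\|\Psi-\Psi'\|_\infty .$$

In $\chi(\psi)(\psi_t-\psi)/t$, replace $\psi$ by a fixed mollification of the Legendre transform of $\phi_C$. Replace $\psi_t$ by a member of a finite uniform net of smooth, convex, 1-Lipschitz functions. Under (S), the old and new expressions both vanish on $B_{r_3}$, and $\varrho$ is bounded elsewhere. By the last inequality and the chain rule, $I$ changes by at most $\eta$ if these approximations are fine enough.

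We have obtained a fixed finite family of smooth functions $g$ such that $\min_gI(g)\le I_\kappa+K\eta$ near the limit. Each $I(g)$ converges, by Lemma 3.2 and dominated convergence. The member with the smallest limit satisfies (13). □

### 5.2 A reminder on the results used

- *Existence and continuity.* By Brenier's theorem, a positive density on $B$ is sent to any law on $\bar D$ by an a.e. unique gradient of a convex function. If the densities converge in $L^1$ to a positive density and the targets converge weakly, the normalized potentials converge uniformly, by Arzelà-Ascoli and uniqueness. Their gradients converge a.e., and locally uniformly on open sets where the limit is $C^1$. In particular, $\Theta$ converges.
- *Regularity.* For smooth positive densities on two closed balls, the potential is smooth up to the boundary, and its gradient is a diffeomorphism [4, 24]. Along a smooth path of such targets, the normalized potentials form a $C^1$ curve in $C^2(\bar B)$ [13].
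- *Brascamp-Lieb inequality* [2]. For the law proportional to $e^{-V}$ on a ball, with $D^2V>0$, one has $\operatorname{Var}w\le E[\nabla w\cdot(D^2V)^{-1}\nabla w]$.
- *Minors* [6]. If equi-Lipschitz maps converge locally uniformly, all minors of their differentials converge weakly-* in $L^\infty$.
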